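# Time-Constrained Learning with Black-Box Convex Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a Learner is too slow to be trained on a large noisy dataset, and that we can use it only as a black box. Can we do substantially better than giving it a random sample?

We show that we can when the Learner minimizes a convex Lipschitz loss over a bounded convex subset of $\mathbb R^d$ and we can observe the loss of its models on each example. Our Teacher picks each training set so that earlier models compare on it as they do on the whole dataset. After $\tilde O(d)$ rounds with $\tilde O(d/\varepsilon)$ unweighted examples each, it holds a model whose loss is within $\varepsilon$ of full training. This size is optimal up to logarithms. Random sampling needs $\Omega(1/\varepsilon^2)$ examples in the worst case, and so does every Teacher that only observes misclassifications. If training on $m$ examples takes time $m^k$, the training time for fixed $d$ thus drops from $\varepsilon^{-2k}$ to $\tilde O(\varepsilon^{-k})$.

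If the losses are also strongly convex and the Learner solves weighted problems exactly, training time $\tilde O(\mathrm{poly}(d)/\varepsilon)$ suffices for every fixed $k$. This dependence on $\varepsilon$ is again optimal.

## 1 Introduction

In many applications labeled examples are plentiful and computation is scarce. Filho, Laber, Lazera and Molinaro [1] formalized this situation as the Time Constrained Learning task (TCL). We study the following version.

*Input.* A dataset $\mathcal D$, a black-box Learner and a limit on the total training time.

*Output.* A model built by the Learner from examples of $\mathcal D$, with loss as close as possible to that of full training.

The main question of [1] is whether a Teacher, which selects examples over several rounds, can outperform random sampling. Their algorithm TCT mixes random and misclassified examples, and it does well in experiments with five Learners, among them SVM and Logistic Regression.

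They prove a speedup for one problem, thresholds on the line without noise. In the agnostic setting their bound is that of random sampling plus a constant. This is the setting of their experiments, and there the difficulty is of another kind. A sample of size $m$ misjudges the difference between two models by about $1/\sqrt m$, and the Teacher does not know which differences matter. This leads to our question:

> *Can a Teacher cancel the sampling noise of a Learner whose parameters, features and gradients it never sees?*

### 1.1 Our contributions.

We answer this question for Learners that minimize a convex Lipschitz loss with $d$ bounded parameters. The Teacher observes the loss of each returned model on each example. We make no assumption on the noise, and the loss need not be smooth.

The bounds involve a number $\kappa$, defined in (1) below. One can always take $\kappa=1/\varepsilon$, and for a $\lambda$-strongly convex objective one can take $\kappa=\min\{1/\varepsilon,\sqrt{2/(\lambda\varepsilon)}\}$.

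Our main contribution is the Loss Balancing Teacher (LBT). It reaches excess loss $\varepsilon$ with $\tilde O(d)$ training sets of size $\tilde O(d\kappa)$ (Theorem 1). For strongly convex losses and an exact Learner that accepts weights, we further replace each round by many very small calls (Theorem 2). Theorem 3 gives lower bounds. When training on $m$ examples takes time $m^k$, the worst-case training times are as follows.

| Teacher | Upper bound | Lower bound |
|---|---|---|
| Random sampling, TCT | | $\Omega(\kappa^{2k})$ |
| Observes losses, no weights | $\tilde O(d\,(d\kappa)^k)$ | $\Omega((d\kappa)^k)$ |
| Observes losses, uses weights (strongly convex losses) | $\tilde O(d^{2k+5}\kappa)$ | $\Omega(d\kappa)$ |

In the last two rows the dependence on the accuracy is therefore settled up to logarithms. The guarantees concern the loss that the Learner minimizes, such as the hinge loss, and not its 0-1 error. Our work is theoretical and we report no experiments.

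### 1.2 Related work.

Black-box teaching was studied in [2, 3], with the aim of finding a small teaching set for a target classifier. Hanneke, Moran, Shlimovich and Yehudayoff [4] ask which small training sets exist. They show, for example, that $d+1$ weighted examples reproduce the minimizer of strictly convex losses. Super-teaching [5, 6] also beats random sampling, with a Teacher that knows the target. These last works do not address the cost of finding the set through a black box.

The feedback closest to ours is that of Mineiro and Karampatziakis [7], who sample in proportion to the loss of a pilot model. Their bound keeps the full-data rate only if the sampled fraction is at least the pilot's average loss, so under constant noise it saves a constant factor. Karnin and Liberty [8] obtain coresets of size $O(\sqrt d/\varepsilon)$ for certain smooth losses, using the form of the loss and the feature vectors. Other methods match gradients [9] or score examples by their loss differences [10]. We know of no earlier black-box Teacher that improves the exponent of random sampling for general convex losses.

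Our proofs use several known ideas.

- Carmon, Livni and Yehudayoff [11] prove that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ random examples suffice for Euclidean convex problems. They split the loss into a linear part and a nonnegative remainder. We use the same split and remove the term $1/\varepsilon^2$, which comes from the linear part.
- Our sampler is a form of balanced sampling [12]. It combines online thinning [13] with the linear feedback of the self-balancing walk [14].
- Counting rounds through optimism and a determinant comes from the analysis of linear Thompson sampling [15].
- Theorem 2 uses Clarkson's reweighting method [16] and cutting planes [17].

## 2 A Teacher for Convex Learners

Let $\mathcal D$ have $n$ examples, and write $\mu h$ for the average of a function $h$ over $\mathcal D$. The loss of model $w$ on example $z$, including any regularizer, is $f_w(z)$. Let $L(w)=\mu f_w$, and let $L_S(w)$ be the average loss on a multiset $S$.

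LBT follows three principles:

- **P1.** Models already seen should compare on the training set as they do on $\mathcal D$.
- **P2.** No example should become much less likely than under random sampling.
- **P3.** Comparisons that the Teacher has not seen should remain random and unbiased.

The first principle is the source of the speedup.

**Example 1.** Suppose $f_w(z)=\langle g_z,w\rangle$ with hidden vectors $g_z\in\mathbb R^d$, and suppose the Learner has returned $d+1$ affinely independent models. If their loss differences are the same on $S$ as on $\mathcal D$, then $L_S-L$ is constant. Training on $S$ is then as good as full training.

For a nonlinear loss, matching a few models does not match all the others. Principle P2 deals with this, because the nonlinear part of a convex loss is nonnegative and only needs to be preserved up to a constant factor. A second difficulty is that the Teacher cannot choose which models it sees. Principle P3 ensures that the Learner's bad answers often reveal a new direction.

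Algorithm 1 draws a sample that is balanced on a vector of features $\psi$ with $\mu\psi=0$. The function $\mathrm{clip}$ truncates a number to $[-\frac12,\frac12]$.

> **Algorithm 1.** Balance($\psi$: features; $m$: size)
>
> 1. $S\leftarrow\emptyset$, $W\leftarrow 0$.
> 2. While $|S|<m$: draw $z$ uniformly from $\mathcal D$. With probability $\frac12\big(1-\mathrm{clip}\langle\psi(z),W\rangle\big)$, add $z$ to $S$ and set $W\leftarrow W+\psi(z)$.
> 3. Return the multiset $S$.

LBT uses the loss differences of earlier rounds as features. Below, $c_0$ is the absolute constant of Lemma 1, and $0/0=0$.

> **Algorithm 2.** LBT($t$: rounds; $m$: size)
>
> 1. $\ell\leftarrow2\ln(nmt)$. Let $b_1$ be the model trained on $m$ random examples.
> 2. For $j=1,\dots,t$:
>    - $\psi\leftarrow \frac{c_0}{\sqrt{t\ell}}\big(\Delta_i/\|\Delta_i\|_\infty\big)_{i<j}$
>    - $S_j\leftarrow$ Balance($\psi,m$)
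>    - $w_j\leftarrow$ model trained on $S_j$
>    - $\Delta_j\leftarrow f_{w_j}-f_{b_j}-\big(L(w_j)-L(b_j)\big)$
>    - $b_{j+1}\leftarrow$ whichever of $w_j,b_j$ has smaller $L$
> 3. Return $b_{t+1}$.

We add three remarks on its use.

- The parameters need not be known. Given a time limit $T$, run LBT for all powers of two $t,m\le T$ with equal shares of the time, and keep the best model. This costs a factor $O(\log^2T)$.
- Suppose $\mathcal D$ consists of i.i.d. examples from a population. Under assumption (iii) below, Hoeffding's inequality and a net show that $n=\tilde O(d/\varepsilon^2)$ examples suffice for excess loss $\varepsilon$ on $\mathcal D$ to imply excess loss $2\varepsilon$ on the population. For the same reason, a larger dataset can first be subsampled to this size.
- LBT makes $(t+1)n$ loss evaluations and $O(nt+mt^2)$ other operations in expectation. After subsampling, and for $k\ge2$, the time bound $\tilde O(d(d/\varepsilon)^k)$ therefore holds even if each of these costs one unit.

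## 3 Theoretical Analysis

We adapt the setting of [1] to convex losses.

- **(i)** The Teacher may send any multiset of examples from $\mathcal D$. It must output one of the models returned by the Learner.
- **(ii)** Training on $m$ examples takes time $m^k$, for a constant $k\ge1$.
- **(iii)** The models form a compact convex set $K\subset\mathbb R^d$ of diameter at most $1$ in some norm $\|\cdot\|$. Each loss $w\mapsto f_w(z)$ is convex and $1$-Lipschitz. On input $S$ the Learner returns an arbitrary minimizer of $L_S$.
- **(iv)** The Teacher can evaluate $f_w(z)$ at no cost, for every returned model $w$ and every $z\in\mathcal D$. It has no other access to the models or to the loss.

Assumption (iv) gives more feedback than TCT uses. Theorem 3(c) shows that misclassifications alone are not enough.

Fix a minimizer $w^*$ of $L$ and an accuracy $\varepsilon\in(0,\frac12]$. Define the excess loss $e(w)=L(w)-L(w^*)$, and let $r(w)=\max\{e(w),\varepsilon\}$. Let $\kappa\in[1,1/\varepsilon]$ be any number such that

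$$\|w-w^*\|\le\kappa\, r(w)\qquad\text{for all }w\in K.\tag{1}$$

The value $\kappa=1/\varepsilon$ is always valid. If $L$ is $\lambda$-strongly convex with respect to $\|\cdot\|$, with $\lambda\le1$, then $e(w)\ge\frac\lambda2\|w-w^*\|^2$, so (1) also holds with $\sqrt{2/(\lambda\varepsilon)}$.

We write $|\cdot|$ for the Euclidean norm. The notation $\tilde O$ hides polylogarithmic factors in $n,d,1/\varepsilon,1/\delta$ and, for Theorem 2, in $1/\lambda$.

**A quadratic speedup.** Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,\frac12]$,*

$$t\ge C\Big(d\ln\frac{2d}{\varepsilon}+\ln\frac1\delta\Big)\qquad\text{and}\qquad m\ge C\kappa\, t\ln(nmt).$$

*Under assumptions (i)–(iv), with probability at least $1-\delta$, LBT$(t,m)$ returns a model with excess loss at most $\varepsilon$. In particular, training time $\tilde O(d(d\kappa)^k)$ suffices. The same holds if the Learner minimizes $L_S$ only up to an additive error $\varepsilon/100$.*

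The proof needs three properties of the sampler, one for each principle. They are proved in Appendix A.1.

**Lemma 1.** *There are absolute constants $c_0,p_0\in(0,1)$ and $C_0$ with the following property. Let $\ell\ge1$, $\mu\psi=0$ and $|\psi(z)|\le c_0/\sqrt\ell$ for all $z$. Let $S$ be the output of Balance$(\psi,m)$, and write $S(h)=\sum_{z\in S}h(z)$. There is an event $E$ of probability at least $1-2nme^{-\ell}$ such that, for every fixed $h:\mathcal D\to\mathbb R$:*

*(a) If $\mu h=0$, then*
$$\Pr\big(E\text{ and }|S(h)|>C_0(\sigma\sqrt\ell+\ell\|h\|_\infty)\big)\le2e^{-\ell}$$
*for $\sigma=\sqrt{m\,\mu(h^2)}$. If $h=\langle a,\psi\rangle$, this also holds for $\sigma=|a|$.*

*(b) If $0\le h\le B$, then $\Pr\big(S(h)<m\,\mu h/6\big)\le\exp\big(-m\,\mu h/(25B)\big)$.*

*(c) If $\mu h=0$, then $\Pr\big(E\text{ and }S(h)>3\|h\|_\infty\big)\le1-p_0$.*

*Proof of Theorem 1.* We first split the loss, as in [11]. Extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$. First-order optimality and the sum rule give subgradients $s_z$ at $w^*$, of dual norm at most $1$, whose mean $\bar s$ satisfies $\langle\bar s,w-w^*\rangle\ge0$ on $K$. Put $g_z=s_z-\bar s$, and define $R_w$ by

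$$f_w(z)=f_{w^*}(z)+\langle g_z,w-w^*\rangle+R_w(z).\tag{2}$$

The vectors $g_z$ have mean zero and dual norm at most $2$. The remainder is $3$-Lipschitz in $w$, vanishes at $w^*$, and is at least $\langle\bar s,w-w^*\rangle$. Hence

$$\mu R_w=e(w),\qquad 0\le R_w\le3\kappa\, r(w).\tag{3}$$

For each round $j$ define

$$\xi_j=\frac1m\sum_{z\in S_j}g_z,\qquad \rho_j=\max\{r(w_j),r(b_j)\},\qquad x_j=\frac{w_j-b_j}{\rho_j}.$$

Thus $\xi_j$ is the noise in the linear part, and $x_j$ is the direction revealed by the round. By (1), $\|x_j\|\le2\kappa$. Call round $j$ *good* if

- **(G1)** $\sum_{i<j}\langle\xi_j,x_i\rangle^2\le1/800$;
- **(G2)** $S_j(R_w)/m\ge e(w)/7$ for all $w\in K$ with $e(w)\ge\varepsilon$;
- **(G3)** $\langle\xi_j,w^*-b_j\rangle\le r(b_j)/100$.

**Claim 1.** *If $C$ is large enough, each round is good with probability at least $p_0/2$, conditionally on all earlier rounds.*

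*Proof.* The conditioning fixes $\psi$, $b_j$ and all quantities with index $i<j$. Let $E$ be the event of Lemma 1.

For (G1), fix $i<j$. By (2),

$$\Delta_i(z)=\rho_i\langle g_z,x_i\rangle+U_i(z),\qquad U_i=R_{w_i}-R_{b_i}-\mu(R_{w_i}-R_{b_i}).$$

The Lipschitz condition gives $\|\Delta_i\|_\infty\le4\kappa\rho_i$. From (3) we get $\|U_i\|_\infty\le4\kappa\rho_i$ and

$$\mu(U_i^2)\le\|R_{w_i}-R_{b_i}\|_\infty\cdot\mu(R_{w_i}+R_{b_i})\le6\kappa\rho_i^2 .$$

By construction, $\Delta_i=\langle a,\psi\rangle$ with $|a|=\|\Delta_i\|_\infty\sqrt{t\ell}/c_0$. Apply the second form of Lemma 1(a) to $\Delta_i$ and the first form to $U_i$. On $E$, outside an event of probability $4e^{-\ell}$,

$$|\langle\xi_j,x_i\rangle|=\frac{|S_j(\Delta_i)-S_j(U_i)|}{m\rho_i}=O\Big(\frac{\kappa\ell\sqrt t}{m}+\sqrt{\frac{\kappa\ell}{m}}\Big)\le\frac1{\sqrt{800\,t}},$$

where the last step uses $m\ge C\kappa t\ell/2$. Summing the squares gives (G1).

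For (G2), take an $(\varepsilon/300)$-net of $\{w\in K:e(w)\ge\varepsilon\}$ that lies in this set and has at most $(1+600/\varepsilon)^d$ points. By (3) and Lemma 1(b), each net point $w'$ satisfies $S_j(R_{w'})/m\ge e(w')/6$, except with probability $e^{-m/(75\kappa)}$. If all net points do, then every $w$ in the set satisfies

$$\frac{S_j(R_w)}m\ge\frac{e(w)-\varepsilon/300}{6}-\frac{\varepsilon}{100}\ge\frac{e(w)}7 .$$

For (G3), apply Lemma 1(c) to $h(z)=\langle g_z,w^*-b_j\rangle$. Here $3\|h\|_\infty/m\le6\kappa\,r(b_j)/m\le r(b_j)/100$.

Altogether, the round is good with probability at least

$$p_0-(2nm+4t)e^{-\ell}-(1+600/\varepsilon)^de^{-m/(75\kappa)}\ge p_0/2.\qquad\square$$

**Claim 2.** *In any run whose output has excess loss greater than $\varepsilon$, the number of good rounds is $O(d\ln(2d/\varepsilon))$.*

*Proof.* In such a run every returned model has $\varepsilon<e(w)\le1$. So at most $\log_2(1/\varepsilon)$ rounds have $e(w_j)<e(b_j)/2$. Let $J$ be the set of the remaining good rounds. For $j\in J$ we have $e(w_j)\ge\rho_j/2$.

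The Learner guarantees $L_{S_j}(w_j)-L_{S_j}(w^*)\le\varepsilon/100$. By (2) and (G2), this gives $\langle\xi_j,w_j-w^*\rangle\le\varepsilon/100-e(w_j)/7$. Adding (G3) and dividing by $\rho_j$, we obtain

$$\langle\xi_j,x_j\rangle\le\frac1{100}-\frac1{14}+\frac1{100}<-\frac1{20}.\tag{4}$$

So $\xi_j$ is large on the new direction, while by (G1) it is small on all the earlier ones. We now show that this cannot happen often.

By John's theorem, choose coordinates in which $|v|\le\|v\|\le\sqrt d\,|v|$ for all $v$. Then $|\xi_j|\le2\sqrt d$ and $|x_j|\le2\kappa$. Define

$$V_j=\frac{I}{3200\,d}+\sum_{i\in J,\ i<j}x_ix_i^\top .$$

For $j\in J$, (G1) gives $\xi_j^\top V_j\xi_j\le1/400$. By (4) and Cauchy–Schwarz, $x_j^\top V_j^{-1}x_j\ge1$. Therefore

$$\det V_{j+1}=(1+x_j^\top V_j^{-1}x_j)\det V_j\ge2\det V_j .$$

On the other hand, $\det V_{t+1}\le(\operatorname{tr}V_{t+1}/d)^d$. It follows that $2^{|J|}\le(1+12800\,\kappa^2|J|)^d$. Since $\kappa\le1/\varepsilon$, this implies $|J|=O(d\ln(2d/\varepsilon))$. $\square$

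By Claim 1 and Azuma's inequality, at least $p_0t/4$ rounds are good with probability $1-e^{-\Omega(t)}\ge1-\delta$. For large $C$ this number exceeds the bound of Claim 2, so the output has excess loss at most $\varepsilon$. $\blacksquare$

**A further speedup with weights.** Many implementations accept a weight for each example. Say that the Learner is *weighted* if, given $s$ examples and a probability vector $\nu$, it returns the exact minimizer of $\sum_i\nu_if_w(z_i)$ in time $s^k$. For such a Learner, the power of $\kappa$ in the training time no longer depends on $k$ (proof in Appendix A.2).

**Theorem 2.** *Assume (i)–(iv), that the Learner is weighted, and that every loss $w\mapsto f_w(z)$ is $\lambda$-strongly convex for some $\lambda\in(0,1]$. There is a Teacher that, given $d,\lambda,\kappa,\varepsilon,\delta$, returns a model with excess loss at most $\varepsilon$ with probability at least $1-\delta$. It makes $\tilde O(d^5\kappa)$ calls, each on $\tilde O(d^2)$ examples. Its training time is therefore $\tilde O(d^{2k+5}\kappa)$.*

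With $\kappa=1/\varepsilon$ the bound depends only polylogarithmically on $\lambda$, so a very weak regularizer is enough. This Teacher is much heavier than LBT, and the theorem counts only the Learner's time.

**Lower bounds.** The last theorem shows that the size of LBT's training sets, the linear dependence on $\kappa$ in Theorem 2, and the richer feedback are all needed (proof in Appendix A.3). A Teacher *succeeds* if its output has excess loss at most $\varepsilon$.

**Theorem 3.** *Let $d\ge1$ and let $\kappa$ be an integer with $128\le\kappa\le1/\varepsilon$. The following hold for instances that satisfy (iii) and (1) and have strongly convex losses.*

*(a) There is an instance in dimension $d$ on which every unweighted training set of size at most $d\kappa/64$ yields excess loss greater than $\varepsilon$.*

*(b) Every Teacher that sends at most $d\kappa/256$ distinct examples in total, even with weights, succeeds with probability at most $1/2$ on some instance in dimension $d$.*

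*(c) Suppose a Teacher observes only which examples each model misclassifies. If it succeeds with probability at least $2/3$ on all one-dimensional regularized SVM instances with a hidden feature map, then it must send $\Omega(\kappa^2)$ distinct examples in the worst case, even with weights.*

Random sampling and TCT fall under (c). Their last training set contains every example they have sent, so they need time $\Omega(\kappa^{2k})$. The one-dimensional instances have $\kappa=\Theta(1/\sqrt{\lambda\varepsilon})$, so the lower bounds also match the strongly convex value of $\kappa$.

## 4 Concluding Remarks

For convex Lipschitz Learners of fixed dimension, loss values are enough to reduce the worst-case training time of random sampling to its square root, up to logarithms and under arbitrary noise. Without weights, no Teacher has a better exponent.

A factor $\tilde O(d)$ remains between our time bounds for unweighted examples, and a larger polynomial in $d$ remains with weights. It would also be useful to replace $d$ by an effective dimension, which would cover kernel methods. Finally, LBT can be run with any Learner that reports losses, but our analysis says nothing about the tree ensembles on which TCT does best.

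## A Proofs of Section 3

### A.1 Proof of Lemma 1

We use the following form of Freedman's inequality [18]. Let $X$ be a sum of martingale differences that are bounded by $b$ in absolute value and whose conditional variances sum to at most $v$. Then $\Pr(|X|>\sqrt{2vu}+2bu/3)\le2e^{-u}$ for all $u>0$.

Let $z_1,\dots,z_m$ be the accepted examples, let $W_i=\sum_{l\le i}\psi(z_l)$, and let $\eta=c_0/\sqrt\ell$. Acceptance probabilities lie in $[\frac14,\frac34]$. So, given the past, $z_i$ has a density between $\frac13$ and $3$ with respect to $\mu$.

*Part (b).* Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$, we have $\mathbb E[e^{-h(z_i)/B}\mid\text{past}]\le e^{-0.21\,\mu h/B}$. Multiply over $i$ and apply Markov's inequality, noting that $0.21-\frac16>\frac1{25}$.

*A martingale for each centered function.* Define an operator on $L^2(\mu)$ by

$$(Ah)(z)=\langle\psi(z),\mu(\psi h)\rangle .$$

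It is self-adjoint and positive semidefinite, its trace is at most $\eta^2\le1$, and $\mu(Ah)=0$. For $h$ with $\mu h=0$, put $h^{(s)}=(I-A)^sh$ and

$$M_i(h)=h(z_i)-\mathbb E[h(z_i)\mid\text{past}],\qquad X_i(h)=\sum_{l=1}^iM_l\big(h^{(i-l)}\big),\qquad \sigma(h)^2=\sum_{s=0}^{m-1}\mu\big((h^{(s)})^2\big).$$

For fixed $i$, $X_i(h)$ is a sum of martingale differences. By the density bounds, the conditional variance of $M_l(h^{(s)})$ lies between $\frac13\mu((h^{(s)})^2)$ and $3\mu((h^{(s)})^2)$.

We need three estimates.

First, $\sigma(h)^2\le m\,\mu(h^2)$, because $I-A$ is a contraction.

Second, let $h=\langle a,\psi\rangle$ and $\Gamma=\mu(\psi\psi^\top)$. The eigenvalues of $\Gamma$ lie in $[0,1]$, so
$$\sigma(h)^2=\sum_{s<m}a^\top\Gamma(I-\Gamma)^{2s}a\le|a|^2 .$$

Third, for $s\le m$ write $h^{(s)}=h-AH$ with $H=\sum_{l<s}h^{(l)}$. For $x\in[0,1]$,

$$x\Big(\sum_{l<s}(1-x)^l\Big)^2\le\sum_{l<s}(1-x)^l\le2\sum_{l<s}(1-x)^{2l}.$$

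Expanding $h$ in eigenvectors of $A$ gives $|\mu(\psi H)|^2=\mu(H\cdot AH)\le2\sigma(h)^2$. Hence $\|h^{(s)}\|_\infty\le\|h\|_\infty+\sqrt2\,\eta\,\sigma(h)$.

Freedman's inequality now gives, for an absolute constant $C_1$, all $i\le m$ and all $u>0$,

$$\Pr\Big(|X_i(h)|>C_1\big(\sigma(h)(\sqrt u+\eta u)+u\|h\|_\infty\big)\Big)\le2e^{-u}.\tag{5}$$

*The event $E$.* For $z\in\mathcal D$ let $k_z=\langle\psi(z),\psi(\cdot)\rangle$. Then $\sigma(k_z)\le\eta$ and $\|k_z\|_\infty\le\eta^2$. Let $E$ be the event that $|X_i(k_z)|\le\frac12$ for all $z$ and all $i\le m$. Choose $c_0$ so that $C_1(c_0+2c_0^2)\le\frac12$. Then (5) with $u=\ell$ gives $\Pr(E)\ge1-2nme^{-\ell}$.

We claim that on $E$,

$$\sum_{l\le i}h(z_l)=X_i(h)\qquad\text{for all }i\le m\text{ and all }h\text{ with }\mu h=0.\tag{6}$$

This is trivial for $i=0$. Suppose it holds for $i-1$. Taking $h=k_z$ gives $|\langle\psi(z),W_{i-1}\rangle|\le\frac12$ for every $z$, so nothing is clipped at step $i$. Since $\mu\psi=0$, the density of $z_i$ is exactly $1-\langle\psi(\cdot),W_{i-1}\rangle$. Thus $\mathbb E[h(z_i)\mid\text{past}]=-\sum_{l<i}(Ah)(z_l)$, and

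$$\sum_{l\le i}h(z_l)=\sum_{l<i}h^{(1)}(z_l)+M_i(h)=X_{i-1}(h^{(1)})+M_i(h)=X_i(h).$$

*Part (a).* Combine (6), inequality (5) with $u=\ell$, and the two bounds on $\sigma(h)$.

*Part (c).* Let $X=X_m(h)$ and $\sigma=\sigma(h)$. By (6), it suffices to show that $\Pr(X\le3\|h\|_\infty)\ge p_0$. We may assume $h\ne0$. We have $\mathbb EX=0$ and $\sigma^2/3\le\mathbb EX^2\le3\sigma^2$.

If $\sigma\le\|h\|_\infty$, Chebyshev's inequality gives $\Pr(X\le3\|h\|_\infty)\ge\frac23$.

Otherwise, integrating (5) gives $\mathbb EX^4=O(\sigma^4)$. By Hölder's inequality, $\mathbb EX=0$ and Cauchy–Schwarz,

$$\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\le\mathbb E|X|=2\,\mathbb E\max\{-X,0\}\le2\sqrt{\mathbb EX^2\cdot\Pr(X<0)}.$$

So $\Pr(X<0)\ge(\mathbb EX^2)^2/(4\,\mathbb EX^4)$, which is at least a positive absolute constant. $\blacksquare$

### A.2 Proof of Theorem 2

We simulate one call of LBT, on $S=(z_1,\dots,z_m)$, by $\tilde O(d^3m)$ weighted calls on $\tilde O(d^2)$ examples.

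We use two standard facts [17, Section 2.1]. First, a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on each side. Second, a concave function with values in $[-3,3]$ on a convex body of dimension at most $s$ can be maximized to accuracy $\gamma<1$ with $O(s\log(2/\gamma))$ queries for a value and a supergradient.

Obtain any model $\bar w$ from the Learner and put $F_i(w)=f_w(z_i)-f_{\bar w}(z_i)\in[-1,1]$. This shift changes no minimizer. Let $\zeta=\varepsilon/200$ and $\gamma=\lambda\zeta^2/32$. For a probability vector $\nu$ on $[m]$, let $w(\nu)$ be the Learner's answer.

In the next two claims we fix a vector of target losses $c\in[-2,2]^m$ and define

$$Q(\nu)=\min_{w\in K}\sum_i\nu_i\big(F_i(w)-c_i\big),\qquad \Psi_I(w)=\max_{i\in I}\big(F_i(w)-c_i\big).$$

The function $Q$ is concave. One call reveals $Q(\nu)$ and the supergradient $(F_i(w(\nu))-c_i)_i$.

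**Claim 3.** *Given $I\subseteq[m]$, with $\tilde O(|I|)$ calls on $I$ we can find $\nu$ supported on $I$ such that $\Psi_I(w(\nu))\le Q(\nu)+\gamma$.*

*Proof.* Maximize $Q$ over the probability vectors on $I$, to accuracy $\gamma^2\lambda/8$. Suppose the result $\nu$ has $F_i(w(\nu))-c_i>Q(\nu)+\gamma$ for some $i\in I$. Let $\theta=\gamma\lambda/2\le\frac12$, and let $\nu'$ be the mixture of $\nu$ and the point mass at $i$ with weights $1-\theta$ and $\theta$.

At any point at distance $y$ from $w(\nu)$, the objective that defines $Q(\nu')$ is at least

$$(1-\theta)\big(Q(\nu)+\tfrac\lambda2y^2\big)+\theta\big(Q(\nu)+\gamma-y\big)\ge Q(\nu)+\theta\gamma-\frac{\theta^2}{\lambda}=Q(\nu)+\frac{\gamma^2\lambda}4 .$$

This contradicts the choice of $\nu$. $\square$

**Claim 4.** *With $\tilde O(d^3)$ calls on $\tilde O(d^2)$ examples, we can find with high probability a vector $\nu$ such that $\Psi_{[m]}(w(\nu))\le Q(\nu)+\zeta$.*

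*Proof.* We follow Clarkson [16]. Give each index the score $1$, and repeat the following. Draw a set $I$ of $s$ independent indices in proportion to the scores, obtain $\nu$ from Claim 3, and let $w=w(\nu)$. Stop if the desired inequality holds. Otherwise double the scores in

$$V=\{i:F_i(w)-c_i>Q(\nu)+4\gamma\}.$$

We first show that $V$ is light. Consider the sets $V(w',y)=\{i:F_i(w')-c_i>y\}$, where $w'$ ranges over a $\gamma$-net of $K$ with at most $(1+2/\gamma)^d$ points, and $y$ ranges over the multiples of $\gamma$ in $[-3,4]$. Take $s=O(d^2\log(1/\gamma)+d\log(1/\delta'))$. With probability at least $1-\delta'$, $I$ meets each of these sets that holds more than a fraction $\frac1{2(d+1)}$ of the total score.

Choose $w'$ within $\gamma$ of $w$ and $y\in[Q(\nu)+2\gamma,\,Q(\nu)+3\gamma]$. Then $V(w',y)$ contains $V$ and misses $I$. So the total score grows by a factor of at most $1+\frac1{2(d+1)}$.

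Next let $w^\circ$ minimize $\Psi_{[m]}$, with value $\Psi^*$. The convex sets $\{v\in K:F_i(v)-c_i<\Psi^*\}$ have empty intersection. By Helly's theorem there is a set $B$ of at most $d+1$ indices with $\Psi_B\ge\Psi^*$ on $K$. Thus $w^\circ$ also minimizes the $\lambda$-strongly convex function $\Psi_B$. If $V\cap B=\emptyset$, then

$$\Psi^*+\tfrac\lambda2\|w-w^\circ\|^2\le\Psi_B(w)\le Q(\nu)+4\gamma\le\Psi^*+4\gamma .$$

This gives $\|w-w^\circ\|\le\zeta/2$. Hence $\Psi_{[m]}(w)\le\Psi^*+\zeta/2\le Q(\nu)+\zeta$, and we stop.

So every iteration that does not stop doubles a score in $B$. After $N$ such iterations, $2^{N/(d+1)}\le m\,e^{N/(2(d+1))}$, which gives $N\le6(d+1)\ln m$. $\square$

We now search over $c$ by cutting planes, starting from the body $[-2,2]^m$. At each step, apply Claim 4 at the centroid $c$ of the current body.

- If $Q(\nu)>0$, keep the points $c'$ with $\langle\nu,c'\rangle\ge\langle\nu,c\rangle$.
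- Otherwise $F_i(w(\nu))\le c_i+\zeta$ for all $i$. Record the model $w(\nu)$, and keep the points $c'$ with $\sum_ic'_i\le\sum_ic_i$.

Let $w_S$ minimize $L_S$, and consider the cube $(F_i(w_S))_i+[0,\zeta]^m$. Its points satisfy $\langle\nu,c'\rangle\ge Q(\nu)+\langle\nu,c\rangle$, so cuts of the first kind never remove them. By comparing volumes, some point $c'$ of the cube is removed within $O(m\log(1/\zeta))$ steps. The model $w$ recorded at that step satisfies

$$\frac1m\sum_iF_i(w)\le\frac1m\sum_ic_i+\zeta<\frac1m\sum_ic'_i+\zeta\le\frac1m\sum_iF_i(w_S)+2\zeta .$$

So the best recorded model minimizes $L_S$ up to $2\zeta=\varepsilon/100$, as Theorem 1 allows.

Finally, run LBT with confidence parameter $\delta/2$, with $t=\tilde O(d)$ and $m=\tilde O(d\kappa)$, and simulate each of its calls. Choose $\delta'$ so that all the samples drawn in Claim 4 succeed with probability at least $1-\delta/2$. The total number of calls is $\tilde O(t\cdot d^3m)=\tilde O(d^5\kappa)$. $\blacksquare$

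### A.3 Proof of Theorem 3

Let $a=\kappa\varepsilon\le1$. Every instance below has diameter $a$, so (1) holds.

*Part (a).* Let $K=[0,a]^d$ with the maximum norm, and let $p=32/(d\kappa)$. Here $w_j$ denotes the $j$-th coordinate of $w$. For each $j\in[d]$, a fraction $p$ of the examples has type $j$. The others, which are at least half of the dataset, have type $0$. The losses of type $0$ and type $j$ are

$$\frac p{2a}|w|^2\qquad\text{and}\qquad\frac p{2a}|w|^2-\frac{w_j}2 .$$

They are $(p/a)$-strongly convex, and they are $1$-Lipschitz because $pd\le\frac12$. The excess loss is $e(w)=\frac p{2a}\sum_j(w_j-a/2)^2$. So if at least half of the coordinates of $w$ lie in $\{0,a\}$, then

$$e(w)\ge pad/16=2\varepsilon.\tag{7}$$

If type $j$ has total weight $\nu_j$ in the training set, the Learner returns $w_j=\min\{a,\,a\nu_j/(2p)\}$. In an unweighted set of size at most $1/(2p)=d\kappa/64$, each $\nu_j$ is either $0$ or at least $2p$. All coordinates then lie in $\{0,a\}$, and (7) applies.

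*Part (b).* Use the same losses, and assign the types to the examples by a uniformly random permutation. The types are part of the Learner's loss, so they are hidden from the Teacher.

Fix $j\in[d]$, the Teacher's random choices, and the positions of the other nonzero types. Until an example of type $j$ is sent, every returned model has $w_j=0$. On such models, types $j$ and $0$ have equal losses. So up to that moment the interaction is the same as if type $j$ were replaced by type $0$, and it does not depend on the positions of type $j$.

That interaction sends at most $N=d\kappa/256$ distinct examples, and each has type $j$ with probability at most $2p$. Hence the expected number of nonzero types ever sent is at most $2pNd$. By (7), success requires more than $d/2$ of them. By Markov's inequality this has probability at most $4pN=\frac12$. The bound therefore holds for some fixed permutation.

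*Part (c).* Let $K=[-a/2,a/2]$, $\theta=32/\kappa\le\frac14$ and $\lambda=\theta/(2a)$. An example has a visible label $y\in\{\pm1\}$ and a hidden feature $x\in\{\frac14,\frac12,\frac34\}$. Its loss is

$$\max\{0,1-yxw\}+\tfrac\lambda2w^2=1-yxw+\tfrac\lambda2w^2 ,$$

which is $1$-Lipschitz. Draw a uniformly random sign $\omega$. Half of the examples have $y=-1$ and $x=\frac12$. The other half have $y=1$, and each of them independently has $x=\frac34$ with probability $\frac12+\omega\theta$ and $x=\frac14$ otherwise.

The expectation of $\omega\,\mu(yx)$ is $\theta/4$. So for large $n$ we have $\omega\,\mu(yx)\ge\theta/5$ with probability at least $0.99$. In that case $L(w)\ge1$ whenever $\omega w\le0$, while

$$L(\omega a/2)\le1-\frac{\theta a}{10}+\frac{\theta a}{16}=1-1.2\,\varepsilon .$$

Thus the sign of a successful output equals $\omega$.

Since $x>0$, the mistakes of a model are determined by its sign and the labels. So the whole interaction, including the output, depends on the hidden features only through the examples that were sent. A Teacher that sends at most $N$ distinct examples and succeeds with probability $2/3$ therefore identifies $\omega$ with probability at least $0.65$, from at most $N$ independent coins of bias $\frac12+\omega\theta$. The Kullback–Leibler divergence between the two coins is $O(\theta^2)$. Pinsker's inequality gives $N=\Omega(\theta^{-2})=\Omega(\kappa^2)$. $\blacksquare$
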